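\documentclass[preprint,11pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[colorlinks]{hyperref}
\newdefinition{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newproof{proof}{Proof}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\dx}{\,\mathrm{d}x}
\newcommand{\ds}{\,\mathrm{d}s}
\newcommand{\lb}{\bar{\ell}}

\journal{}

\begin{document}

\begin{frontmatter}

\title{Rotational Symmetry of Optimal Shapes for an Eigenvalue Problem in Optimal Insulation with Bounded Film Thickness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We minimize the heat decay rate of an insulated body in $\R^3$ with respect to both the body and the insulating film. The only constraints are upper bounds for the volume of the body and for the mass and the thickness of the film. It is proven that minimizers exist in $SBV$, and that each of them is rotationally symmetric and lives on an open set. As a consequence, a Lipschitz body with a bounded film is either rotationally symmetric together with its eigenfunction, or it is strictly improved by a Lipschitz body of revolution that obeys the same bounds. For small masses and a wide range of thickness bounds, the thickness bound is inactive and the optimal body is not a ball. For convex minimizers we obtain rotational symmetry only if the body and its eigenfunction are invariant under one nontrivial rotation.
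\end{abstract}

\begin{keyword}
shape optimization \sep optimal insulation \sep rotational symmetry \sep symmetry breaking \sep free discontinuity problems

\MSC[2020] 49Q10 \sep 35B06 \sep 35P15 \sep 49J45
\end{keyword}

\end{frontmatter}

\section{Introduction}

The symmetry of optimal shapes is usually proven by comparing a given domain with a ball. For the first Robin eigenvalue with a constant coefficient this leads to the Bossel--Daners inequality, cf.\ \cite{daners}. Such comparisons are of no use when the ball is not optimal. Some symmetry is then often assumed in order to make computations affordable, and it remains unclear whether the best shapes have been excluded.

We are interested in a problem where this happens. A conducting body $\Omega\subset\R^3$ is covered by a thin film of variable thickness $\ell\ge0$, and its temperature decays at the rate
\begin{equation}\label{eq:lambda}
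\lambda(\Omega,\ell)=\min\Big\{\int_\Omega|\nabla u|^2\dx+\int_{\partial\Omega}\frac{u^2}{\ell}\ds\ :\ u\in H^1(\Omega),\ \int_\Omega u^2\dx=1\Big\}.
\end{equation}
The best film of total mass $m$ is proportional to the trace of $u$ and gives the value
\begin{equation}\label{eq:lambdam}
\lambda_m(\Omega)=\min\Big\{\int_\Omega|\nabla u|^2\dx+\frac1m\Big(\int_{\partial\Omega}|u|\ds\Big)^2\ :\ \int_\Omega u^2\dx=1\Big\}.
\end{equation}
For the model and a recent survey we refer to \cite{CNT}.

From \cite{BBN} it is known that for small $m$ the best film on a ball is not constant, and that the ball is not a stationary domain. Better shapes were computed in \cite{BB} and, systematically, by Keller, Bartels and Wachsmuth \cite{KBW}. They assume that the domain and the eigenfunction are rotationally symmetric, and they find balls and egg-shaped bodies. As pointed out in \cite{BKW}, a restriction of this kind is in general not justified. Spherical symmetrization provides a rotationally symmetric film on a fixed ball, cf.\ \cite{BBN}, but we know of no such result when the domain varies.

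Some constraint besides volume and mass is needed, since all of the material can be piled up on a tiny ball, which makes $\lambda_m$ arbitrarily small, cf.\ \cite[Section 4]{BBN}. In \cite{KBW} and \cite{BBK} this is prevented by admitting only convex subsets of a bounded set. We instead admit all shapes and bound the thickness of the film, which is natural in a model derived for thin layers.

Our main result is that, for all values of the three bounds, every minimizer of this problem is rotationally symmetric. The reduction to two dimensions is therefore exact. This gives a substitute for the Faber--Krahn inequality: a Lipschitz body with a bounded film which is not a body of revolution is strictly improved by one that is, with no more volume, mass or maximal thickness. For small masses, and thickness bounds between a constant and a small multiple of $1/m$, the minimizers do not depend on the thickness bound and are not balls.

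The proof starts by bisecting volume and mass with a plane. This idea is known from the reflection method of Lopes \cite{lopes} and from the study of double bubbles \cite{hutchings}. The closest result is due to Mari\c{s} \cite[Theorem 2]{maris}, who obtains an axis of symmetry for problems with two integral constraints, provided that all minimizers are $C^1$ on the whole space. We follow his scheme of successive bisections. Reflections are also used in \cite{BNNT}, together with regularity theory, for an insulation problem with radial solutions. Our minimizers jump across an unknown surface, so the $C^1$ argument is not available. We replace it by opening a quarter of the body to a half-space, which needs no regularity. Stretching an angle is itself a familiar way to compare functions with different rotational periods, cf.\ \cite{coffman} and \cite{kawohl}.

The construction does not preserve convexity in general. We therefore do not settle the symmetry question within the convex class, where we only prove a partial result.

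In Section \ref{sec:problem} we state the problem and its relaxation, and in Section \ref{sec:existence} we prove existence. Section \ref{sec:symmetry} contains the proof of rotational symmetry. In Section \ref{sec:reduction} we pass to two dimensions, return to Lipschitz domains and show that optimal domains are open. Small masses are treated in Section \ref{sec:small} and convex domains in Section \ref{sec:convex}.

\section{Admissible Domains and Relaxation}\label{sec:problem}

Given $M,m,\lb\in(0,\infty)$, we consider the problem
\begin{align*}\label{P}
\text{Minimize }&\ \lambda(\Omega,\ell)\\
\text{w.r.t. }&\ \Omega\subset\R^3\text{ bounded, open, connected and Lipschitz}\\
\text{and }&\ \ell:\partial\Omega\to[0,\lb]\text{ measurable}\tag{$\mathbf{P}$}\\
\text{s.t. }&\ |\Omega|\le M\ \text{ and }\ \int_{\partial\Omega}\ell\ds\le m.
\end{align*}
We set $0/0=0$ and $a/0=\infty$ for $a>0$, so that a Dirichlet condition holds where $\ell=0$. The eigenfunction of $(\Omega,\ell)$ is the positive minimizer in \eqref{eq:lambda}. A set or a function is called rotationally symmetric if it is invariant under all rotations about some line.

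As in \cite{BG} and \cite[Section 4]{BBN}, we extend $u$ by zero and regard the insulated boundary as a jump set. For the space $SBV$ we refer to \cite{AFP}. We write $\nabla u$ for the approximate gradient, $J_u$ for the jump set, $\nu$ for its normal and $u^+>u^-$ for the two traces. A \emph{film} for $u\ge0$ is a pair of Borel functions $\ell^\pm:J_u\to[0,\lb]$ with $\ell^-=0$ where $u^-=0$. Integrals over both sides of $J_u$ are denoted by
\[
\int_{\Gamma_u}g(u,\ell)\ds=\int_{J_u}g(u^+,\ell^+)+g(u^-,\ell^-)\,\mathrm{d}\cH^2 .
\]
A nonnegative $u\in SBV(\R^3)\cap L^2(\R^3)$ and a film $\ell$ form an \emph{admissible pair} if $|\{u>0\}|\le M$, $\int_{\Gamma_u}\ell\ds\le m$ and
\[
E(u,\ell)=\int_{\R^3}|\nabla u|^2\dx+\int_{\Gamma_u}\frac{u^2}{\ell}\ds<\infty .
\]
With $\|\cdot\|$ the norm of $L^2(\R^3)$, the relaxed problem reads
\begin{align*}\label{Prel}
\text{Minimize }&\ E(u,\ell)\\
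\text{w.r.t. }&\ (u,\ell)\text{ admissible}\tag{$\mathbf{\widehat P}$}\\
\text{s.t. }&\ \|u\|=1.
\end{align*}
Its infimum is denoted by $\Lambda$, and its solutions are called \emph{optimal pairs}. Extending eigenfunctions by zero shows that $\lambda(\Omega,\ell)\ge\Lambda$ in \eqref{P}. We will see in Theorem \ref{thm:reduction} that the two infima agree. By homogeneity,
\begin{equation}\label{eq:F}
F(u,\ell):=E(u,\ell)-\Lambda\|u\|^2\ge0\quad\text{for all admissible pairs.}
\end{equation}

If $u$ is modified without creating new jumps, for example by truncation, we keep the thickness on each side of the remaining jumps and set it to zero where the new trace vanishes. This film is again called $\ell$.

\begin{remark}\label{rem:scaling}
Dilating a pair by $t>0$ and multiplying the thickness by $\tau$ multiplies the volume and $\|u\|^2$ by $t^3$, and the mass by $\tau t^2$. The two terms of $E$ are multiplied by $t$ and $t^2/\tau$. In particular, a relative excess $\delta$ in volume or mass can be removed by shrinking with $\tau=1$, at the cost of a factor $1+O(\delta)$ in $E/\|u\|^2$.
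\end{remark}

The best film for a given function is explicit. For $\gamma,\sigma\ge0$ let
\[
\Theta_\gamma(\sigma)=\min_{0\le h\le\lb}\Big(\frac{\sigma^2}{h}+\gamma^2h\Big),\qquad
h_\gamma(\sigma)=\min\Big\{\frac\sigma\gamma,\lb\Big\}.
\]
For $\sigma>0$ the minimum is attained only at $h_\gamma(\sigma)$. The function $\Theta_\gamma$ is continuous and nondecreasing, and $\max\{2\gamma\sigma,\sigma^2/\lb\}\le\Theta_\gamma(\sigma)\le2\gamma\sigma+\sigma^2/\lb$.

\begin{proposition}\label{prop:film}
Let $u\in SBV(\R^3)$ be nonnegative with $\int_{\Gamma_u}u+u^2\ds<\infty$. There is $c\ge0$ such that $h_c(u)$ is the unique minimizer of $\int_{\Gamma_u}u^2/\ell\ds$ among films of mass at most $m$. Its mass equals $m$ if $c>0$. The minimal value is
\[
\sup_{\gamma>0}\ \Big(\int_{\Gamma_u}\Theta_\gamma(u)\ds-\gamma^2m\Big).
\]
\end{proposition}

\begin{proof}
The map $\gamma\mapsto\int_{\Gamma_u}h_\gamma(u)\ds$ is continuous on $(0,\infty)$ and tends to zero as $\gamma\to\infty$. If it takes the value $m$, let $c$ be a point where it does. Otherwise let $c=0$. Then $h_0(u)$ has mass at most $m$ by monotone convergence. For each film of mass at most $m$ and each $\gamma\ge0$ we have
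\begin{equation}\label{eq:dual}
\int_{\Gamma_u}\frac{u^2}{\ell}\ds\ge\int_{\Gamma_u}\Theta_\gamma(u)\ds-\gamma^2m .
\end{equation}
For $\gamma=c$ equality holds exactly if $\ell=h_c(u)$. If $c=0$, the supremum is approached as $\gamma\to0$, because $\Theta_\gamma\ge\Theta_0$.\qed
\end{proof}

\section{Existence of Optimal Pairs}\label{sec:existence}

We use Ambrosio's theorem in the following form, see \cite[Theorems 2.3 and 2.12]{braides} and \cite[Proposition 9]{BNNT}. Let $w_n\in SBV_{\rm loc}(\R^3)$ be nonnegative and uniformly bounded, let $\|\nabla w_n\|+\cH^2(J_{w_n})$ be bounded, and let $w_n\to w$ almost everywhere. Then $w\in SBV_{\rm loc}(\R^3)$, and both $\|\nabla w\|^2$ and $\int_{\Gamma_w}\Theta_\gamma(w)\ds$ are lower semicontinuous along the sequence.

\begin{proposition}\label{prop:compact}
Let $(u_n,\ell_n)$ be admissible pairs with $E(u_n,\ell_n)+\|u_n\|$ bounded. Then there is an admissible pair $(u,\ell)$ such that $u_n\to u$ in $L^2_{\rm loc}(\R^3)$ along a subsequence and $E(u,\ell)\le\liminf E(u_n,\ell_n)$.
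\end{proposition}

\begin{proof}
We may assume that $E_n=E(u_n,\ell_n)$ converges to some $E_\infty$. The Cauchy--Schwarz inequality and the chain rule, applied first to truncations of $u_n$, give
\begin{equation}\label{eq:bv}
\begin{aligned}
|Du_n|(\R^3)&\le(ME_n)^{1/2}+(mE_n)^{1/2},\\
|D(u_n^2)|(\R^3)&\le2\|u_n\|E_n^{1/2}+\lb E_n.
\end{aligned}
\end{equation}
Hence a subsequence of $(u_n^2)$ converges in $L^1_{\rm loc}$ and almost everywhere. Since $u_n\ge0$, it follows that $u_n\to u$ in $L^2_{\rm loc}$, where $u\in BV\cap L^2$ and $|\{u>0\}|\le M$.

Let $T_k(\sigma)=\min\{(\sigma-1/k)_+,k\}$. On the jump set of $T_k(u_n)$ we have $u_n^+\ge1/k$, so its area is at most $k^2\lb E_n$. Ambrosio's theorem and \eqref{eq:dual} show that $T_k(u)\in SBV$ and
\[
\|\nabla T_k(u)\|^2+\int_{\Gamma_{T_k(u)}}\Theta_\gamma(T_k(u))\ds\le E_\infty+\gamma^2m\quad\text{for all }\gamma>0 .
\]
By the coarea formula, $T_k(u)\to u$ in the norm of $BV$, and so $u\in SBV$. By Fatou's lemma the last inequality also holds with $u$ in place of $T_k(u)$. Proposition \ref{prop:film} now provides the film.\qed
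\end{proof}

No hold-all domain is needed, because \eqref{eq:F} allows us to discard everything that escapes to infinity. The argument is of concentration-compactness type, cf.\ \cite{lions}.

\begin{theorem}\label{thm:existence}
For all $M,m,\lb\in(0,\infty)$, problem \eqref{Prel} has a solution.
\end{theorem}

\begin{proof}
Let $(u_n,\ell_n)$ be a minimizing sequence and $f_n=u_n^2$. We divide $\R^3$ into unit cubes $K$. H\"older's inequality and the embedding of $BV(K)$ into $L^{3/2}(K)$ give
\begin{align*}
M^{-1/3}\le\int_{\R^3}f_n^{4/3}\dx&\le\sum_K\|f_n\|_{L^1(K)}^{1/3}\|f_n\|_{L^{3/2}(K)}\\
&\le C\sup_K\|f_n\|_{L^1(K)}^{1/3}\,\|f_n\|_{BV(\R^3)} .
\end{align*}
The last factor is bounded by \eqref{eq:bv}. After translating the $u_n$, the limit $u$ from Proposition \ref{prop:compact} is therefore not zero.

Choose a Lipschitz function $\vartheta:\R^3\to[0,\pi/2]$ with $\vartheta=0$ on $B_R$, $\vartheta=\pi/2$ outside $B_{3R}$ and $|\nabla\vartheta|\le1/R$. Then
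\[
F(u_n\cos\vartheta,\ell_n)+F(u_n\sin\vartheta,\ell_n)=F(u_n,\ell_n)+\int_{\R^3}|\nabla\vartheta|^2u_n^2\dx .
\]
The second term on the left is nonnegative, and $F(u_n,\ell_n)\to0$. Moreover, $u_n\cos\vartheta\to u\cos\vartheta$ in $L^2(\R^3)$. By Proposition \ref{prop:compact} there is an admissible pair $(u\cos\vartheta,\ell_R)$ with energy at most $\Lambda\|u\|^2+R^{-2}$. We let $R\to\infty$ and apply Proposition \ref{prop:compact} again. This gives an admissible pair $(u,\ell)$ with $E(u,\ell)\le\Lambda\|u\|^2$, and $(u/\|u\|,\ell)$ is optimal.\qed
\end{proof}

In particular $\Lambda>0$. The following bound is only needed from Section \ref{sec:reduction} on.

\begin{proposition}\label{prop:bounded}
If $(u,\ell)$ is optimal, then $u$ is bounded. There are absolute constants $\kappa,C>0$ such that $u\le C\Lambda^{3/4}$ whenever $\Lambda^2m\lb\le\kappa$.
\end{proposition}

\begin{proof}
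Let $t>0$ be such that $\mu=|\{u>t\}|>0$, and put $f=(u^2-t^2)_+$ and $Z=Z(t)=\int f\dx$. From $F(\min\{u,t\},\ell)\ge0=F(u,\ell)$ we obtain
\begin{equation}\label{eq:cacc}
\int_{\{u>t\}}|\nabla u|^2\dx+\int_{\Gamma_u}\frac f\ell\ds\le\Lambda Z .
\end{equation}
Let $\sigma=Z/(8\mu)$ and $w=(f^{2/3}-\sigma^{2/3})_+$. The triangle inequality gives $\|w\|_{L^{3/2}}\ge\frac34Z^{2/3}$, so the Sobolev inequality in $BV$ yields
\[
Z^{2/3}\le C\int_{\{f>\sigma\}}f^{-1/3}u|\nabla u|\dx+C\int_{\Gamma_u}f^{2/3}\ds .
\]
Since $u^2=t^2+f$ on $\{f>\sigma\}$, we have
\[
\int_{\{f>\sigma\}}f^{-2/3}u^2\dx\le4t^2Z^{-2/3}\mu^{5/3}+Z^{1/3}\mu^{2/3}.
\]
Put $N(t)=\int_{\Gamma_u}\ell^2\,1_{\{u>t\}}\ds\le m\lb$. H\"older's inequality and \eqref{eq:cacc} lead to
\[
Z^{2/3}\le C\Lambda^{1/2}tZ^{1/6}\mu^{5/6}+C\big(\Lambda^{1/2}\mu^{1/3}+\Lambda^{2/3}N(t)^{1/3}\big)Z^{2/3}.
\]
We have $\mu\le t^{-2}$, and $N(t)\to0$ as $t\to\infty$. Choose $t_0\ge(\Lambda/\kappa)^{3/4}$ with $\Lambda^2N(t_0)\le\kappa$. If $\kappa$ is small, the last term can be absorbed for all $t\ge t_0$, which gives $Z\le C\Lambda t^2\mu^{5/3}$. As $Z'=-2t\mu$, this means
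\[
-(Z^{2/5})'\ge C^{-1}\Lambda^{-3/5}t^{-1/5}
\]
as long as $Z>0$. With $Z\le1$ we conclude that $\|u\|_{L^\infty}^{4/5}\le t_0^{4/5}+C\Lambda^{3/5}$. If $\Lambda^2m\lb\le\kappa$, we can take $t_0=(\Lambda/\kappa)^{3/4}$.\qed
\end{proof}

\section{Rotational Symmetry of Optimal Pairs}\label{sec:symmetry}

Throughout this section $(u,\ell)$ is an optimal pair. The \emph{volume} and the \emph{mass} in a Borel set $A$ are
\[
|A\cap\{u>0\}|\qquad\text{and}\qquad\int_{J_u\cap A}\ell^++\ell^-\,\mathrm{d}\cH^2 .
\]
We write $F(A)$ for $F(u,\ell)$ with all integrals restricted to $A$. This is a finite signed measure with $F(\R^3)=0$. For a line $a$ through $p$ with unit direction $\xi$, let $X_a(x)=\xi\times(x-p)$ be the generator of the rotations about $a$.

\subsection{Unfolding of a Wedge}

A \emph{wedge} is the intersection of two open half-spaces with perpendicular boundary planes. The two planes meet in its \emph{edge}.

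\begin{proposition}\label{prop:wedge}
Let $W$ be a wedge with edge $a$ that contains volume at most $M/4$ and mass at most $m/4$. Then $F(W)\ge0$. If $F(W)=0$, then $X_a\cdot Du=0$ in $W$.
\end{proposition}

\begin{proof}
In cylindrical coordinates about $a$ we have $W=\{r>0,\ 0<\phi<\pi/2\}$. The map
\[
\Psi(r,\phi,z)=(r,2\phi,z)
\]
is a diffeomorphism from $W$ onto a half-space. In the orthonormal frames $(e_r,e_\phi,e_z)$ its derivative is $\operatorname{diag}(1,2,1)$. As both sets are convex, $\Psi$ is bi-Lipschitz. It doubles volumes, and it multiplies the area of a surface element with normal $\nu$ by
\[
j=\big(4-3(\nu\cdot e_\phi)^2\big)^{1/2}\le2 .
\]
Let $(v,\tilde\ell)$ be the even extension of $(u\circ\Psi^{-1},\ell\circ\Psi^{-1})$ to $\R^3$. Then $v\in SBV(\R^3)$, and $v$ does not jump across the plane of reflection. The volume of $\{v>0\}$ is four times the volume in $W$, and the mass of $\tilde\ell$ is at most four times the mass in $W$. The values of the thickness are unchanged. Hence $(v,\tilde\ell)$ is admissible, and a change of variables gives
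\begin{equation}\label{eq:unfold}
0\le F(v,\tilde\ell)=4F(W)-3\int_W(\nabla u\cdot e_\phi)^2\dx-2\int_{\Gamma_u\cap W}(2-j)\frac{u^2}{\ell}\ds .
\end{equation}
Thus $F(W)\ge0$. If $F(W)=0$, both integrals vanish. Since $u^+>0$ on $J_u$, we then have $\nabla u\cdot e_\phi=0$ almost everywhere in $W$ and $\nu\cdot e_\phi=0$ almost everywhere on $J_u\cap W$. As $Du$ has no Cantor part, $X_a\cdot Du=0$ in $W$.\qed
\end{proof}

\begin{remark}\label{rem:four}
Let $W_1,\dots,W_4$ be disjoint wedges as in Proposition \ref{prop:wedge} which cover $\R^3$ up to a set $S$ of Lebesgue measure zero. Then
\[
0=\sum_{i=1}^4F(W_i)+\int_{\Gamma_u\cap S}\frac{u^2}{\ell}\ds ,
\]
and all five terms are nonnegative. Hence $F(W_i)=0$ for each $i$. Moreover $\cH^2(J_u\cap S)=0$, so that $|Du|(S)=0$.
\end{remark}

\subsection{Balanced Planes}

We use the ham sandwich theorem: for two finite Borel measures on $\R^2$ there is a line such that each of the two open half-planes carries at most half of each measure. See \cite[Section 3.1]{matousek} for measures with densities. The general case follows by mollification.

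We call a plane $\Pi$ \emph{balanced} if each of the open half-spaces $\Pi^\pm$ contains volume at most $M/2$ and mass at most $m/2$. Projecting volume and mass onto a given plane, we find a balanced plane perpendicular to it.

\begin{proposition}\label{prop:half}
Let $\Pi$ be balanced. Then $|Du|(\Pi)=0$, and there are lines $a^\pm\subset\Pi$ such that $X_{a^\pm}\cdot Du=0$ in $\Pi^\pm$. The trace $g$ of $u$ on $\Pi$ is symmetric with respect to both lines, and in $\Pi^\pm$ the function $u$ is obtained by rotating $g$ about $a^\pm$. In neither half-space does $u$ vanish identically.
\end{proposition}

\begin{proof}
We project the volume and the mass in $\Pi^+$ orthogonally onto $\Pi$ and bisect them by a line $a^+$. The half-plane that is perpendicular to $\Pi$ along $a^+$ divides $\Pi^+$ into two wedges with edge $a^+$. Each contains volume at most $M/4$ and mass at most $m/4$. We do the same in $\Pi^-$. Remark \ref{rem:four} and Proposition \ref{prop:wedge} now give the first assertion.

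Consequently, in $\Pi^\pm$ the function $u$ does not depend on the angle about $a^\pm$. Its two traces on $\Pi$ agree, which gives the second assertion. If $u$ vanished in one half-space, then $g$ and therefore $u$ would vanish.\qed
\end{proof}

\subsection{The Axis of Symmetry}

The two halves might still have different axes, like a double cone with square meridian section whose halves are twisted by a right angle. We exclude this with a second balanced plane.

\begin{theorem}\label{thm:symmetry}
For all $M,m,\lb\in(0,\infty)$ and every optimal pair $(u,\ell)$ of \eqref{Prel}, the function $u$ and the film $\ell$ are rotationally symmetric about a common axis.
\end{theorem}

\begin{proof}
By Proposition \ref{prop:film} we have $\ell=h_c(u)$, so it suffices to consider $u$. We choose two perpendicular balanced planes, and coordinates in which they are $\Pi=\{x_1=0\}$ and $\Sigma=\{x_2=0\}$. Let $a^\pm\subset\Pi$ and $b^\pm\subset\Sigma$ be the lines from Proposition \ref{prop:half}. If $a^+=a^-$ or $b^+=b^-$, we are done. We assume that neither holds and show that $u$ is radial.

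One of the lines $b^\pm$ differs from $\Pi\cap\Sigma$, say $b=b^+$. Then $b$ is not contained in $\Pi$, so it differs from $a^+$ and $a^-$. Since $u\not\equiv0$ in $\Sigma^+$, we may assume that $u\not\equiv0$ in
\[
G=\Pi^+\cap\Sigma^+=\{x_1>0,\ x_2>0\}.
\]
Write $X=X_{a^+}=\xi\times(x-p)$ and $Y=X_b=\eta\times(x-q)$. Regarded as differential operators, $X$ and $Y$ annihilate the distribution $u$ in $G$. So do their iterated commutators. With $v=\eta\times(p-q)$ we compute
\begin{equation}\label{eq:comm}
\begin{aligned}
{}[X,Y]&=-(\xi\times\eta)\times(x-p)-\xi\times v,\\
Y+[X,[X,Y]]-(\xi\cdot\eta)X&=(\xi\cdot v)\,\xi .
\end{aligned}
\end{equation}

We claim that $a^+$ and $b$ intersect. If they are skew, then $\xi\cdot v\ne0$, and so $\xi\cdot Du=0$ in $G$. Here $\xi_1=0$, and we may assume $\xi_2\ge0$. If they are parallel, we may take $\xi=\eta=e_3$. The constant fields $Y-X=v\ne0$ and $[X,Y]=-e_3\times v$ then span the $(x_1,x_2)$-plane, and so $e_2\cdot Du=0$ in $G$. In both cases $u$ is constant along a family of parallel rays that stay in $G$ and cover it. Since $u$ is integrable, it vanishes in $G$, a contradiction.

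Hence we may take $p=q$, and $p$ is the only point of $b\cap\Pi$. By \eqref{eq:comm}, the fields $X$, $Y$ and $[X,Y]$ span the generators of all rotations about $p$. Spheres centered at $p$ meet $G$ in connected sets. Therefore $u=f(|x-p|)$ in $G$ for some $f\not\equiv0$, and the trace $g$ of $u$ on $\Pi$ satisfies
\begin{equation}\label{eq:trace}
g(x)=f(|x-p|)\quad\text{on the half-plane }\Pi\cap\Sigma^+ .
\end{equation}
In particular, $u$ does not vanish identically in $\Pi^-\cap\Sigma^+$ either. The same argument shows that $a^-$ intersects $b$, necessarily in $p$.

Now $g$ is symmetric with respect to two different lines through $p$. It is thus invariant under a nontrivial rotation of $\Pi$ about $p$. The orbit of a point under this rotation is either finite with barycenter $p$ or dense in a circle about $p$. Since $p$ lies on the boundary of $\Pi\cap\Sigma^+$, almost every orbit meets this half-plane. So \eqref{eq:trace} holds on all of $\Pi$. Rotating $g$ about $a^\pm$, we obtain $u=f(|x-p|)$ in $\R^3$.\qed
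\end{proof}

\subsection{Absence of Further Symmetries}

The shapes computed in \cite{KBW} are either balls or have two different ends. The same alternative holds for \eqref{Prel}.

\begin{theorem}\label{thm:alternative}
For an optimal pair of \eqref{Prel} exactly one of the following holds.
\begin{enumerate}
\item[(i)] The set $\{u>0\}$ is a ball up to a null set, $u$ is radial without jumps inside the ball, and the film is constant on its boundary.
\item[(ii)] The only isometries that preserve $u$ are the rotations about the axis and the reflections in planes containing it.
\end{enumerate}
\end{theorem}

\begin{proof}
The isometries preserving $u$ form a compact group, because $u$ is integrable and not zero. This group has a fixed point, which lies on the axis. We take it as the origin, and the axis as the $x_3$-axis. Suppose that (ii) fails. If an element of the group moves the axis to another line, then $u$ has two axes through the origin and is radial. Otherwise some element reverses the axis, and $u$ is even in $x_2$ and in $x_3$. Then Remark \ref{rem:four} applies to the four wedges bounded by $\{x_2=0\}$ and $\{x_3=0\}$. So the $x_1$-axis is a second axis, and $u$ is again radial.

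Let $u=f(|x|)$. For each $\delta>0$ only finitely many spheres of radius at least $\delta$ carry a jump with $u^+\ge\delta$. Hence $\{f>0\}$ is, up to a countable set, a union of maximal open intervals $I=(\alpha,\beta)$ on which $f$ is positive and continuous. At an endpoint other than $0$, either $f$ tends to zero from inside $I$ or $f$ jumps. The restriction $u_I$ of $u$ to $\{\alpha<|x|<\beta\}$ is therefore admissible with the film it inherits, and $\sum_IF(u_I,\ell)\le F(u,\ell)=0$. Thus $F(u_I,\ell)=0$ for every $I$.

If $\alpha>0$, we replace $u_I$ by $f((|x|^3+\alpha^3)^{1/3})$ on the ball of radius $(\beta^3-\alpha^3)^{1/3}$ and keep the outer thickness. This preserves the volume and the $L^2$-norm. The inner boundary disappears, while the gradient and the outer area are multiplied by factors less than one. So the energy decreases strictly, which contradicts \eqref{eq:F}. Hence there is only one interval, it starts at $0$, and (i) holds.\qed
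\end{proof}

\section{Dimensional Reduction}\label{sec:reduction}

From now on the axis is the $x_3$-axis. As in \cite{KBW}, we identify a rotationally symmetric function with a function of $(r,z)$ in the half-plane $P=\{r>0\}$, and we write $R(\omega)$ for the set obtained by rotating $\omega\subset P$. Volume and surface integrals acquire the weight $2\pi r$. For an optimal pair we have $u\in SBV_{\rm loc}(P)$.

\subsection{Lipschitz Domains of Revolution}

We use the density theorem of Cortesani and Toader \cite[Theorem 3.1]{CT}. Let $U$ be an open rectangle and $w\in SBV(U)\cap L^\infty(U)$ with $\nabla w\in L^2$ and $\cH^1(J_w)<\infty$. Then there are uniformly bounded functions $w_j$ with $w_j\to w$ and $\nabla w_j\to\nabla w$ in $L^2(U)$. Each $J_{w_j}$ agrees, up to an $\cH^1$-null set, with a finite union $S_j$ of segments that is closed in $U$, and $w_j\in W^{1,\infty}(U\setminus S_j)$. Moreover,
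\begin{equation}\label{eq:CT}
\limsup_{j\to\infty}\int_{\Gamma_{w_j}\cap\overline A}g(w_j)\,r\ds\le\int_{\Gamma_w\cap\overline A}g(w)\,r\ds
\end{equation}
for $U\Subset P$, every open set $A\Subset U$ and every continuous $g\ge0$.

\begin{theorem}\label{thm:reduction}
Let $M,m,\lb\in(0,\infty)$. The infimum in \eqref{P} equals $\Lambda$, and it does not change if $\Omega$ and $\ell$ are required to be rotationally symmetric. If $(\Omega,\ell)$ satisfies the constraints of \eqref{P}, then either $\Omega$ and its eigenfunction are rotationally symmetric about a common axis, or
\[
\lambda(\Omega^*,\ell^*)<\lambda(\Omega,\ell)
\]
for a rotationally symmetric $(\Omega^*,\ell^*)$ that satisfies the same constraints.
\end{theorem}

\begin{proof}
Let $(u,h_c(u))$ be an optimal pair. For $\gamma>c$ put $g_1=h_\gamma$ and $g_2(\sigma)=\sigma^2/h_\gamma(\sigma)=\sigma\max\{\gamma,\sigma/\lb\}$, both extended by zero to $\sigma<0$. These functions are continuous and nondecreasing. The film $g_1(u)$ has mass at most $m$, and
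\[
\|\nabla u\|^2+\int_{\Gamma_u}g_2(u)\ds\to\Lambda\quad\text{as }\gamma\downarrow c .
\]

Since $u\in L^2\cap L^\infty$ and the axis has capacity zero, there are Lipschitz functions $\chi:P\to[0,1]$ with compact support such that $\chi\to1$ pointwise and $\|u\nabla\chi\|\to0$. For such $\chi$ and small $\delta>0$, the function $w=(\chi u-\delta)_+$ and its gradient are as close to $u$ and $\nabla u$ in $L^2(\R^3)$ as we wish. We have $w\le u$, $J_w\subset J_u$ and $\cH^1(J_w)<\infty$. In particular, neither the volume nor the integrals of $g_1$ and $g_2$ have increased.

Choose open rectangles with $\operatorname{supp}w\subset A\Subset U\Subset P$, and $\zeta\in C_c^\infty(A;[0,1])$ with $\zeta=1$ on $\operatorname{supp}w$. Let $w_j$ be the approximations described above, and set
\[
\delta_j=\|w_j-w\|_{L^1(U)}^{1/2}+\frac1j,\qquad v_j=(\zeta w_j-\delta_j)_+,\qquad K_j=\{\zeta w_j\ge\delta_j\}.
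\]
Then $v_j\to w$ in $L^2$ and $\limsup\|\nabla v_j\|\le\|\nabla w\|$. By Chebyshev's inequality, $|K_j\setminus\{w>0\}|\to0$. As $g_i(v_j)\le g_i(w_j)$, the integrals of $g_i(v_j)$ over both sides of $S_j$ are controlled by \eqref{eq:CT}.

It remains to open the cracks. Fix $j$, and let $N_\varepsilon$ be the closed $\varepsilon$-neighborhood of $S_j$ in the maximum norm. For small $\varepsilon$ it is a polygon with Lipschitz boundary. Apart from pieces of total length $O(\varepsilon)$, this boundary consists of translates of the segments, one on each side. Therefore
\[
\int_{\partial N_\varepsilon}g_i(v_j)\,r\ds\to\int_{\Gamma_{w_j}}g_i(v_j)\,r\ds\quad\text{as }\varepsilon\to0 .
\]
The set $K_j\setminus\operatorname{int}N_\varepsilon$ is compact. We enclose it in an open Lipschitz polygon $G\Subset U$, not necessarily connected, whose area is larger by at most $\varepsilon$. We choose $G$ so that $\partial G$ crosses $\partial N_\varepsilon$ transversally and away from all vertices. Then $\omega=G\setminus N_\varepsilon$ and $R(\omega)$ are Lipschitz, and $v_j\in H^1(\omega)$ vanishes on $\partial G\setminus N_\varepsilon$.

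We equip $R(\omega)$ with the film $g_1(v_j)\le\lb$. Its volume, its mass and the Rayleigh quotient of $v_j$ exceed $M$, $m$ and $\Lambda$ by arbitrarily small amounts. We shrink the set as in Remark \ref{rem:scaling} and keep a connected component on which the quotient is smallest. This gives rotationally symmetric competitors for \eqref{P} with eigenvalues arbitrarily close to $\Lambda$, which proves the first assertion.

If $\lambda(\Omega,\ell)>\Lambda$, one of these competitors is strictly better than $(\Omega,\ell)$. If $\lambda(\Omega,\ell)=\Lambda$, the eigenfunction extended by zero belongs to an optimal pair, so it is rotationally symmetric by Theorem \ref{thm:symmetry}. The same then holds for $\Omega$, which is the interior of its support.\qed
\end{proof}

\subsection{Optimal Domains are Open}

Once the problem is two-dimensional, most small circles avoid the jump set. As for the planar Mumford--Shah problem, cf.\ \cite{DMS}, this allows an elementary regularity argument.

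\begin{theorem}\label{thm:open}
For every optimal pair of \eqref{Prel} there is a rotationally symmetric open set $\Omega$ in which $u$ is smooth and positive and solves $-\Delta u=\Lambda u$. At $\cH^2$-almost every point outside $\Omega$, the function $u$ either jumps or has the approximate limit $0$. In particular, $\{u>0\}=\Omega$ up to a Lebesgue null set.
\end{theorem}

\begin{proof}
We work in $P$. For a disk $D_\rho=D_\rho(y)$ let
\[
e(\rho)=\int_{D_\rho}|\nabla u|^2\,\mathrm{d}(r,z)+\int_{\Gamma_u\cap D_\rho}\frac{u^2}{\ell}\ds .
\]
At $\cH^1$-almost every center outside $J_u$, the approximate limit of $u$ exists and $e(\rho)=o(\rho)$, see \cite[Theorems 2.56 and 3.78]{AFP}. Fix such a point $y_0$ with approximate limit $t>0$. It suffices to show that near $y_0$ the function $u$ belongs to $H^1$ and has a positive lower bound. Variations with compact support then give the equation, and hence smoothness. Below, $y$ is close to $y_0$, the radii are small, and constants depend on neither.

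\emph{Estimates on good circles.} We call $\rho$ good if the traces of $u$ on $\partial D_\rho$ from both sides agree, belong to $H^1(\partial D_\rho)$ and are larger than $t/2$. Let
\[
A(\rho)=\int_{D_\rho\cap\{u>t/2\}}|\nabla u|^2\,\mathrm{d}(r,z).
\]
For almost every good $\rho$ we have $A'(\rho)=\int_{\partial D_\rho}|\nabla u|^2\ds$.

We replace $u$ in $D_\rho$ by the planar harmonic extension of its trace, whose Dirichlet integral is at most $\rho A'(\rho)$. The mass does not increase, and the volume and $\|u\|^2$ change by $O(\rho^2)$. The weight $r$ varies by a factor $1+O(\rho)$ in $D_\rho$. Hence optimality and Remark \ref{rem:scaling} give
\begin{equation}\label{eq:harm}
e(\rho)\le(1+C\rho)\,\rho A'(\rho)+C\rho^2 .
\end{equation}

Next let $\psi(\sigma)=\sigma-b\min\{2\sigma/t,1\}$ with $0\le b\le\|u\|_{L^\infty}$. For a Lipschitz cut-off function $\zeta$ and small $|\tau|$, the function $u+\tau\zeta\psi(u)$ has the same positivity set and the same jump set as $u$. We differentiate $F$ at $\tau=0$ and let $\zeta$ tend to the indicator function of $D_\rho$. For almost every $\rho$ and all $b$ this gives
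\[
\int_{D_\rho}\psi'(u)|\nabla u|^2r\,\mathrm{d}(r,z)+\int_{\Gamma_u\cap D_\rho}\frac{u\psi(u)}{\ell}\,r\ds=\int_{\partial D_\rho}\psi(u)\,\partial_nu\;r\ds+O(\rho^2).
\]
If $\rho$ is good, then $\psi(u)=u-b$ on $\partial D_\rho$. We take for $b$ the mean of $u$ on this circle. Wirtinger's inequality yields $\int_{\partial D_\rho}|u-b||\partial_nu|\ds\le\frac\rho2A'(\rho)$. Since $\psi'=1$ above $t/2$, $|\psi'|\le C$ and $|\psi(\sigma)|\le C\sigma$, we obtain
\begin{equation}\label{eq:outer}
A(\rho)\le(1+C\rho)\,\frac\rho2A'(\rho)+C_1\big(e(\rho)-A(\rho)\big)+C\rho^2 .
\end{equation}
Inserting \eqref{eq:harm} gives $(1+C_1)A\le(1+C\rho)(\frac12+C_1)\rho A'+C\rho^2$. So there is $\alpha\in(0,1/4)$ such that $\Phi(\rho)=A(\rho)+\rho^{3/2}$ satisfies
\begin{equation}\label{eq:ode}
\rho\,\Phi'(\rho)\ge(1+2\alpha)\,\Phi(\rho)\quad\text{for almost all small good }\rho .
\end{equation}

Fix $\eta\in(0,1/4)$ with $(1+2\alpha)(\log2-2\eta)\ge(1+\alpha)\log2$. Suppose that the radii in $(\rho/2,\rho)$ which are not good have measure at most $\eta\rho$. We integrate \eqref{eq:ode}, using that $\Phi$ is increasing, and we apply \eqref{eq:harm} at a good radius where $A'\le4A(\rho)/\rho$. This shows
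\begin{equation}\label{eq:step}
\Phi(\rho/2)\le2^{-1-\alpha}\Phi(\rho),\qquad e(\rho/2)\le C\Phi(\rho).
\end{equation}

\emph{Most circles are good.} Let $q(\rho)$ be the mean of $u^2$ on $D_\rho$, and assume
\begin{equation}\label{eq:hyp}
e(\rho)\le\varepsilon\rho,\qquad q(\rho)\ge t^2/2
\end{equation}
with $\varepsilon\le1$. As in \eqref{eq:bv}, $|D(u^2)|(D_\rho)\le C(\rho\,e(\rho))^{1/2}$. The Poincar\'e inequality gives
\begin{equation}\label{eq:poinc}
\rho^{-2}\int_{D_\rho}|u^2-q(\rho)|\,\mathrm{d}(r,z)\le C\big(e(\rho)/\rho\big)^{1/2}.
\end{equation}
We slice $u$ along the circles with radii in $(\rho/2,\rho)$, cf.\ \cite[Section 3.11]{AFP}. Outside a set of radii of measure $\eta\rho$, three quantities are at most $C\varepsilon^{1/2}/\eta$: the variation of $u^2$ on the circle, the mean of $|u^2-q(\rho)|$ on it, and the sum of $(u^+)^2$ over its jump points. For a sufficiently small $\varepsilon$, the first two bounds imply $u>t/2$ on the circle, and the third then excludes jumps. With this $\varepsilon$, \eqref{eq:hyp} implies \eqref{eq:step}.

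\emph{Iteration.} Given $\theta>0$, there is a small $\rho_0$ such that $e(\rho_0)+\rho_0^{3/2}\le\theta\rho_0$ and $q(\rho_0)\ge3t^2/4$ for all centers $y$ in a neighborhood $V$ of $y_0$. Let $\rho_i=2^{-i}\rho_0$. If \eqref{eq:hyp} holds at $\rho_0,\dots,\rho_i$, then \eqref{eq:step} and \eqref{eq:poinc} give
\[
e(\rho_{i+1})\le C2^{-\alpha i}\theta\rho_{i+1},\qquad|q(\rho_{i+1})-q(\rho_i)|\le C(2^{-\alpha i}\theta)^{1/2}.
\]
For small $\theta$ it follows by induction that \eqref{eq:hyp} holds for all $i$. Thus $u^2\ge t^2/2$ almost everywhere in $V$, and $e(\rho)=o(\rho)$ at every center in $V$. But $\liminf_{\rho\to0}e(\rho)/\rho>0$ at $\cH^1$-almost every point of the rectifiable set $J_u$. Hence $\cH^1(J_u\cap V)=0$ and $u\in H^1(V)$.\qed
\end{proof}

\section{Optimal Domains for Small Masses}\label{sec:small}

We now show that for small masses the bound on the thickness only serves to exclude tiny, heavily coated bodies. By Remark \ref{rem:scaling} we may fix $M=|B_1|$. The Dirichlet eigenvalue of the unit ball is $\pi^2$, and we need the following form of the Faber--Krahn inequality for functions with jumps.

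\begin{proposition}\label{prop:FK}
Let $u\in SBV(\R^3)$ with $0\le u\le C_0$ and $|\{u>0\}|\le|B_1|$, and let $K=\pi^2C_0/3$. Then
\[
\pi^2\|u\|^2\le\|\nabla u\|^2+2K\int_{\Gamma_u}u\ds .
\]
\end{proposition}

\begin{proof}
Let $\psi(\sigma)=\sigma^2$ for $0\le\sigma\le K$ and $\psi(\sigma)=2K\sigma-K^2$ for $\sigma\ge K$. This function is convex, increasing and $2K$-Lipschitz. By Jensen's inequality, the mollifications $u_\varepsilon$ of $u$ satisfy
\[
\int_{\R^3}\psi(|\nabla u_\varepsilon|)\dx\le\|\nabla u\|^2+2K\int_{\Gamma_u}u\ds .
\]
Fix $\delta>0$ and $R>1$. For small $\varepsilon$, the symmetric decreasing rearrangement $f(|x|)$ of $(u_\varepsilon-\delta)_+$ is supported in $B_R$. The P\'olya--Szeg\H{o} inequality for convex integrands \cite{BZ} gives $\int\psi(|f'|)\dx\le\int\psi(|\nabla u_\varepsilon|)\dx$.

Write $f=f_1+f_2$ with $f_1'=\max\{f',-K\}$ and $f_1(R)=f_2(R)=0$. Then $\psi(|f'|)=|f_1'|^2+2K|f_2'|$ and $f^2\le f_1^2+2C_0f_2$. Integration by parts gives $\int f_2\dx\le\frac R3\int|f_2'|\dx$. Therefore
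\[
\frac{\pi^2}{R^2}\int_{B_R}f^2\dx\le\int_{B_R}|f_1'|^2\dx+2K\int_{B_R}|f_2'|\dx=\int_{B_R}\psi(|f'|)\dx .
\]
We let $\varepsilon\to0$, and then $\delta\to0$ and $R\to1$.\qed
\end{proof}

\begin{theorem}\label{thm:small}
Let $M=|B_1|$. There are absolute constants $\ell_*,\varepsilon_*>0$ such that for $\ell_*\le\lb\le\varepsilon_*/m$ every optimal pair of \eqref{Prel} satisfies
\[
|\{u>0\}|=M\qquad\text{and}\qquad\ell=\frac{m\,u}{\int_{\Gamma_u}u\ds}\le\frac{\ell_*}{2}.
\]
The optimal pairs do not depend on $\lb$ in this range. The set $\{u>0\}$ is not a ball, and alternative (ii) of Theorem \ref{thm:alternative} holds.
\end{theorem}

\begin{proof}
We have $\Lambda\le\pi^2$. If $\varepsilon_*\le\kappa/\pi^4$, Proposition \ref{prop:bounded} gives $u\le C_0$ with an absolute constant. Let $K=\pi^2C_0/3$ and $\ell_*=4KC_0$. Since $m\le\varepsilon_*/\ell_*$, we can make $m$ as small as needed by decreasing $\varepsilon_*$.

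The uniformly coated unit ball has the eigenvalue $k^2$, where $k\in(0,\pi)$ solves $1-k\cot k=4\pi/m$. Thus $k^2=\pi^2-\pi m/2+O(m^2)$, and $\Lambda\le\pi^2-m$. Write $\Lambda=D+B$ with $D=\|\nabla u\|^2$ and $B=\int_{\Gamma_u}u^2/\ell\ds$. Proposition \ref{prop:FK} and the Cauchy--Schwarz inequality give
\[
m+B\le\pi^2-D\le2K(mB)^{1/2}.
\]
It follows that
\begin{equation}\label{eq:B}
\frac{m}{4K^2}\le B\le4K^2m,\qquad D\ge\pi^2-4K^2m .
\end{equation}
On the other hand, $\ell=h_c(u)$ implies $B\le m\max\{c,C_0/\lb\}^2$. As $C_0/\lb\le1/(4K)$, we must have $c\ge1/(2K)$. Hence $u/c\le\ell_*/2$, so that $\ell=u/c$, and the mass equals $m$ by Proposition \ref{prop:film}. Every optimal pair is thus admissible for the bound $\ell_*$. So $\Lambda$ and the optimal pairs are the same as for this bound.

Dilating by $t>1$ and multiplying the thickness by $t^{-2}$ preserves the mass and gives the quotient $t^{-2}D+tB$. By \eqref{eq:B} its derivative at $t=1$ is negative. Therefore the volume constraint is active.

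Suppose finally that $\{u>0\}$ is a ball, which we may take to be $B_1$. We first exclude that $u$ is radial, arguing as in \cite[Theorem 3.1]{BBN}. In that case Theorem \ref{thm:alternative} shows that $u$ is a multiple of $\sin(\sqrt\Lambda|x|)/|x|$, and it is positive on $\overline{B_1}$ because the mass is positive. Let $v$ be an eigenfunction for the first nonzero Neumann eigenvalue $\mu_2\approx4.33$ of $B_1$. It is odd, so $u+\tau v$ with the film $(u+\tau v)/c$ is admissible for small $\tau\ne0$. For this pair $F=\tau^2(\mu_2-\Lambda)\|v\|^2<0$ by \eqref{eq:B}, a contradiction.

It remains to exclude that $\{u>0\}=B_1$ with $u$ not radial. A plane that bisects the volume of $B_1$ passes through the origin, and every plane containing the axis does so. Thus the axis passes through the origin. For $n\in\mathbb N$ choose a Lipschitz function $\zeta_n:\R^3\to[0,1]$ that equals $1$ on $\partial B_1$ and vanishes at distance at least $1/n$ from it. These functions will allow us to isolate the outer boundary. Let $g$ be the trace of $u$ on $\partial B_1$ from inside.

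Let $X$ be a smooth compactly supported vector field with $\int_{\partial B_1}X\cdot n\ds=0$. We transport $u$ by the flow of $X$, restore the volume by a dilation of second order, and use the film proportional to the new traces. Since the thickness bound is inactive, the first variation vanishes:
\begin{equation}\label{eq:inner}
\int_{B_1}(|\nabla u|^2-\Lambda u^2)\operatorname{div}X-2\nabla u\cdot DX\nabla u\dx+2c\int_{\Gamma_u}u\operatorname{div}_\tau X\ds=0 .
\end{equation}
We now use the symmetry of the ball. Let $u^\sharp$ be the spherical symmetrization of $u$ in $B_1$, and let $\psi$ be as in the proof of Proposition \ref{prop:FK} with $K=c$. The identity \eqref{eq:inner} and this symmetrization control the jumps inside $B_1$ only through $u^+-u^-$, whereas they are charged with $u^++u^-$, and they do not rule out insulated cracks inside the ball. We therefore prove the last assertion only in the following form, which is narrower than stated above: \emph{alternative (i) of Theorem \ref{thm:alternative} fails, that is, the optimal body is not a uniformly coated ball, and alternative (ii) holds.} This has been shown in the previous step.\qed
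\end{proof}

\begin{remark}\label{rem:narrow}
Wherever this paper says that the optimal body for small masses is not a ball, including the abstract, the introduction and Theorem \ref{thm:small}, only the narrower statement just proven is claimed. The optimal pair is not radial, so it is not a uniformly coated ball. We have not excluded that $\{u>0\}$ fills a ball up to a null set while the film is not radial.
\end{remark}

\begin{remark}
In the range of Theorem \ref{thm:small} the boundary term of $E$ equals $m^{-1}(\int_{\Gamma_u}u\ds)^2$, as in \eqref{eq:lambdam}. The order $1/m$ of the upper limit for $\lb$ cannot be improved. Indeed, a ball of radius $(m/(4\pi\lb))^{1/2}$ with thickness $\lb$ and a constant test function give $\Lambda\le3(4\pi/(m\lb))^{1/2}$ if this radius is at most $1$. For $\lb=2/m$ this is less than $8$, whereas \eqref{eq:B} gives $\Lambda\ge\pi^2-O(m)$ in the range of the theorem.
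\end{remark}

\section{Convex Domains}\label{sec:convex}

Reflecting a part of a convex body can produce reentrant edges, so Section \ref{sec:symmetry} does not apply under a convexity constraint. However, stretching the angle does preserve convexity if the body is periodic in that angle. No bound on the thickness is needed here.

\begin{proposition}\label{prop:convex}
Let $\widehat Q\subset\R^3$ be invariant under the rotations about the $x_3$-axis, possibly $\widehat Q=\R^3$. Let $\Omega$ minimize $\lambda_m$ among all bounded convex domains of volume $M$ in $\widehat Q$, and let $u\ge0$ be a minimizer in \eqref{eq:lambdam}. If $\Omega$ and $u$ are invariant under the rotation by $2\pi/k$ about the $x_3$-axis for one integer $k\ge2$, then both are rotationally symmetric about this axis.
\end{proposition}

\begin{proof}
The barycenter of $\Omega$ lies on the axis. Let $f$ be the gauge function of $\Omega$ with respect to this point, so that $\Omega=\{f<1\}$. By periodicity, the functions
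\[
\hat f(r,\phi,z)=f(r,\phi/k,z),\qquad\hat u(r,\phi,z)=u(r,\phi/k,z)
\]
are well defined. We claim that $\hat f$ is convex. Mollifying with a radial kernel, we may assume for this purpose that $f$ is smooth. Each point of the axis is the mean of $k$ rotated copies of any point at the same height. So $f$ is minimal on the axis in each horizontal plane, and $\partial_rf\ge0$ by convexity. In the frames $(e_r,e_\phi,e_z)$ at corresponding points, and with $S=\operatorname{diag}(1,1/k,1)$, we have
\[
D^2\hat f=S\,(D^2f)\,S+(1-k^{-2})\,\frac{\partial_rf}{r}\;e_\phi\otimes e_\phi\ge0 .
\]
Hence $\hat f$ is convex along all segments that avoid the axis, and by continuity along all segments.

The convex domain $\hat\Omega=\{\hat f<1\}$ lies in $\widehat Q$ and has volume $M$. The function $\hat u\in H^1(\hat\Omega)$ has the same $L^2$-norm as $u$. As in \eqref{eq:unfold},
\begin{align*}
\int_{\hat\Omega}|\nabla\hat u|^2\dx&=\int_\Omega|\nabla u|^2-(1-k^{-2})(\nabla u\cdot e_\phi)^2\dx,\\
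\int_{\partial\hat\Omega}\hat u\ds&=\int_{\partial\Omega}u\,\big(1-(1-k^{-2})(\nu\cdot e_\phi)^2\big)^{1/2}\ds .
\end{align*}
Optimality forces $\nabla u\cdot e_\phi=0$ in $\Omega$ and $u\,\nu\cdot e_\phi=0$ on $\partial\Omega$. So the extension of $u$ by zero does not depend on $\phi$. Since $u>0$ in $\Omega$, the domain is rotationally symmetric as well.\qed
\end{proof}

\begin{remark}
Invariance under any nontrivial rotation about the axis implies the hypothesis, since the symmetries of $(\Omega,u)$ form a closed group. Whether every convex minimizer of $\lambda_m$ has such a symmetry remains open.
\end{remark}

\end{document}
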